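\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fh}{\texttt{FlyHash}}
\newcommand{\fbf}{\texttt{FBF}}
\newcommand{\fbfc}{\texttt{FBFC}}
\newcommand{\nnc}{\texttt{1-NNC}}
\newcommand{\xn}{x_{NN}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof that Neural Neighborhood Encoding\\ Follows the Nearest Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modeled on the way a fruit-fly remembers odors, the classifier of Sinha and Ram~\cite{sr20} keeps one Fly Bloom Filter per class. Their main theorem states that it agrees with the nearest-neighbor rule with high probability, for binary data and for permutation invariant test points. We give a short, self-contained proof. The binary case follows from a two-line inequality that compares two dependent counts without showing that either is near its mean. The permutation invariant case follows by examining one fixed row for each training point, which shows that the closeness hypothesis of that case is rarely met. The two-line inequality also covers the stronger form in which the neighbor may depend on the test point, so that closeness can be typical. All the original parameter ranges are retained or enlarged.
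\end{abstract}

\section{Introduction: Two counts and one row}\label{sec:intro}

A fruit-fly represents an odor by the few Kenyon Cells that respond to it most strongly. This mechanism has been abstracted as the hash function \fh~\cite{dsn17}, and the fly's record of which cells have responded before as the Fly Bloom Filter (\fbf)~\cite{dssn18}. Sinha and Ram~\cite{sr20} build one such filter for each class and give a test point the label of the filter that finds it least novel. Their main theorem says that this classifier, \fbfc, agrees with the nearest-neighbor classifier (\nnc) with high probability. It appears in outline as their Theorem~2 and is made precise by their Theorems~3 and~4.

The original proof first bounds the expected novelty scores, through a six-part lemma and five results quoted from~\cite{dssn18}. It then establishes agreement in expectation, and finally confines each score to an interval around its mean with four Chernoff tail bounds. The binary case treats two approximations as equalities. The permutation invariant case adds a Markov bound, whose cutoff is tuned against the width of the intervals.

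We show that the theorem can be reached more directly, with no quoted results. Our contributions are:
\begin{itemize}
\item A proof of the binary case, for any number of classes, from one elementary inequality and union bounds. It uses neither approximation.
\item A proof of the permutation invariant case from one fixed row per training point. It involves no novelty scores and no concentration.
\item An equally elementary proof of a stronger form of that case, in which the neighbor may depend on the test point.
\end{itemize}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:algo} describes the classifier. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} closes with what remains open.

\section{Related work}\label{sec:rel}

The closest work is~\cite{sr20}, whose conference version is~\cite{sr21}. Ram and Sinha~\cite{rs22} extend the permutation invariant case to $k$ nearest neighbors under a margin condition. They again compare expectations and then apply concentration, and they obtain a failure probability of the form $O(n\rho/m)+e^{-\Omega(\rho)}$. Our Theorem~\ref{th:dep} has the same form. We know of no proof of the agreement theorem that departs from this plan.

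Several of our ingredients are old. The symmetry identity~\eqref{eq:sym} and the overlap estimate~\eqref{eq:half} are versions of facts due to Dasgupta et al.~\cite{dssn18}, which~\cite{sr20} quotes as Corollary~11 and Lemma~9. We prove both here. The estimates for binary data are exact versions of those in~\cite{dssn18,sr20}, and go back to bit sampling for locality-sensitive hashes and Bloom filters~\cite{im98,km06}. Lemma~\ref{lem:race} is an instance of the exponential moment method~\cite{c52}. What we add is its direct use on the difference of two scores, and the one-row argument.

Sparse expansions have also been studied for function approximation~\cite{dt20}, continual learning~\cite{sdn21} and consistent classification~\cite{s24}. Those results concern other ways of reading out the hash.

\section{\fbfc{} as a count of rows}\label{sec:algo}

Let $Q$ be the uniform distribution on the vectors in $\{0,1\}^d$ with exactly $s$ ones, which we call \emph{rows}. The matrix $M$ consists of independent rows $\theta_1,\dots,\theta_m\sim Q$. We use the form of \fh{} analyzed in~\cite{dssn18,sr20}. Each $z\in\R^d$ has a threshold $\tau_z$, specified below and intended to produce about $\rho<m$ ones, and
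\[
h(z)_j=1\iff\theta_j\in A_z,\qquad\text{where } A_z=\{\theta:\theta^\top z\ge\tau_z\}.
\]

\paragraph{Training}
The training set $S$ has classes $S^1,\dots,S^L$, each of size at most $n$. The filter $w_i\in\{0,1\}^m$ is zero at position $j$ exactly when $h(z)_j=1$ for some $z\in S^i$, that is, when $\theta_j$ lies in $C_i=\bigcup_{z\in S^i}A_z$.

\paragraph{Inference}
A test point $x$ receives the label $i$ with the smallest score $w_i^\top h(x)$, with ties broken at random. Writing $N(U)=|\{j:\theta_j\in U\}|$, we have
\begin{equation}\label{eq:score}
w_i^\top h(x)=N(A_x\setminus C_i)=N(A_x)-N(A_x\cap C_i).
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

We fix notation, state the comparison lemma and the main theorem, and then take the two cases in turn. Complete proofs are in Supplement~\ref{sup:proofs}.

\subsection{Preliminaries}

Let $\xn$ be the nearest neighbor of $x$ in $S$, in the $\ell_1$ metric for binary data and the $\ell_\infty$ metric for real data. Let $y$ be its label, and call the training points with other labels \emph{rivals}. Let $D$ be the event that $w_i^\top h(x)\le w_y^\top h(x)$ for some $i\ne y$. Outside $D$, \fbfc{} agrees with \nnc{} however ties are broken. The matrix $M$ is always independent of the data. Put
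\[
f=\rho/m,\qquad \mu=\min_i\E_M\big(w_i^\top h(x)\big)/\rho .
\]

The thresholds are those used in~\cite{sr20}. For binary data, $\tau_z=s$ \cite[Supplement S2.2]{sr20}. For real data, $\tau_z=\tau_z(f)$, where
\[
\tau_z(g)=\max\{v:Q(\theta^\top z\ge v)\ge g\}.
\]
For real data we also keep the standing assumption of \cite[Section 4.1]{sr20} that this fractile is exact at the points under consideration:
\begin{equation}\label{eq:exact}
Q(A_z)=f .
\end{equation}

\subsection{Connection to \nnc}

By~\eqref{eq:score}, a disagreement requires one count of rows to catch up with another. The next lemma bounds the chance of this. The two sets may overlap in any way.

\begin{lemma}\label{lem:race}
For any sets of rows $U$ and $V$,
\[
\Pr\nolimits_M\big(N(V)\ge N(U)\big)\le\exp\big(mQ(V)-mQ(U)/2\big).
\]
\end{lemma}

Here is the main theorem, with its conditions and original constants written out.

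\begin{theorem}[{Sinha and Ram \cite[Theorems 2--4]{sr20}}]\label{th:main}
Fix $\delta\in(0,1)$ and a training set $S$ with two classes.
\begin{enumerate}
\item[(I)] Let $x$ and the training points be binary vectors with exactly $b$ ones, where $0<b<d$, and put $\beta=b/d$. Suppose that $m\ge n\rho/\beta$, that $s=\log_{1/\beta}(m/\rho)$, and that
\[
\|x-\xn\|_1\le\frac{2b(1-\beta)}{3s},\qquad \|x-z\|_1\ge 2b(1-\beta)\ \text{ for every rival } z .
\]
If $\rho\mu\ge12\ln(4/\delta)$, then \fbfc{} agrees with \nnc{} on $x$ with probability at least $1-\delta$ over $M$.
\item[(II)] Let $x\in\R^d$ be drawn from a distribution invariant under permutations of the coordinates. Suppose that $m\ge14n\rho/\delta$, and put $\Delta=\frac12\big(\tau_x(f/2)-\tau_x(f)\big)$. With probability at least $1-\delta$ over $x$ and $M$, the following holds: if $\rho\mu\ge48\ln(8/\delta)$ and $\|x-\xn\|_\infty\le\Delta/s$, then \fbfc{} agrees with \nnc{} on $x$.
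\end{enumerate}
\end{theorem}

Part (II) corrects two slips in the printed statement. That statement has $2f$ in place of $f/2$, which makes $\Delta\le0$. It also attributes the probability to $M$ alone, although its proof averages over $x$ too. Supplement~\ref{sup:statement} shows that the first correction loses nothing and that the second is necessary. The theorem follows from the sharper results of the next two subsections.

\subsection{Special case I: Binary data}

The rows that count against a rival class have at least three times the mass of those that count against class $y$. Lemma~\ref{lem:race} turns this ratio into the result.

\begin{theorem}\label{th:bin}
Assume the conditions of Theorem~\ref{th:main}(I), with any number $L$ of classes and with no condition on $\mu$. Let $\lambda=mQ(A_x)$ be the expected number of ones in $h(x)$. Then
\[
\Pr\nolimits_M(D)\le(L-1)\,e^{-(1-\beta)\lambda/6}\le(L-1)\,e^{-\rho\mu/2}.
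\]
\end{theorem}

Thus $\rho\mu\ge2\ln((L-1)/\delta)$ suffices. This gives Theorem~\ref{th:main}(I). It also gives the multi-class corollary of~\cite{sr20}, which assumes $\rho\mu\ge12\ln(2L/\delta)$.

\subsection{Special case II: Permutation invariant distribution in $\R^d$}

If $x$ is close to a training point $z$, then the row that responds most strongly to $z$ belongs to $A_x$. By symmetry, any fixed row does so with probability only $f$.

\begin{theorem}\label{th:perm}
If $S$ is fixed and $x$ has a permutation invariant distribution, then
\[
\Pr\nolimits_x\big(\|x-\xn\|_\infty\le\Delta/s\big)\le|S|\,\rho/m .
\]
\end{theorem}

For $|S|\le2n$ and $m\ge14n\rho/\delta$ the bound is at most $\delta/7$, which gives Theorem~\ref{th:main}(II).

\paragraph{Neighbors that depend on the test point}
For a fixed training set, then, part (II) holds because its hypothesis is rare. The argument of~\cite{sr20} carries more information, since it needs $x$ to be independent only of the rivals. It therefore applies when $\xn$ is a slightly perturbed copy of $x$, and then closeness need not be rare. Lemma~\ref{lem:race} recovers this as well.

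\begin{theorem}\label{th:dep}
Let $x$ have a permutation invariant distribution and let $T\subset\R^d$ be a fixed finite set. The training set may have any number of classes and may depend on $x$. Let $G$ be the event that $\|x-\xn\|_\infty\le\Delta/s$ and all rivals lie in $T$. Then
\[
\Pr(G\cap D)\le e^{-\rho/4}+4|T|\,\rho/m .
\]
\end{theorem}

If $|T|\le2n$, $m\ge14n\rho/\delta$ and $\rho\ge4\ln(3/\delta)$, the bound is at most $\delta/3+4\delta/7<\delta$. This condition on $\rho$ is weaker than the original one, because $\mu\le1$ by~\eqref{eq:score} and~\eqref{eq:exact}. Taking $T$ to be all the points of a fixed $S$ gives a second proof of Theorem~\ref{th:main}(II), one that does not rely on closeness being rare.

\section{Conclusions and future work}\label{sec:conc}

The agreement of \fbfc{} with \nnc{} does not require either novelty score to concentrate. One inequality for their difference handles both cases, and for a fixed training set the permutation invariant case does not need even that.

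Like the original analysis, ours concerns the threshold form of \fh{} and binary filters. We have not treated the hash that keeps exactly $\rho$ winners, or the non-binary filters of~\cite{sr20}. Theorem~\ref{th:perm} also suggests that a guarantee for typical test points, drawn independently of the whole training set, will need different hypotheses.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Discussion on the statement of Theorem~\ref{th:main}}\label{sup:statement}

This section compares our statement with the printed one. The proofs do not use it.

\paragraph{The radius}
As printed, $\Delta=\frac12(\tau_x(2f)-\tau_x(f))\le0$, so closeness forces $x=\xn$. Our $\Delta$ is nonnegative and therefore includes that case. It also yields the overlap of one half that the original proof invokes; see~\eqref{eq:half}. One could instead repair the printed formula by reversing its sign. That version of part (II) follows too: Theorem~\ref{th:perm}, applied at level $2f$ in place of $f$, gives the bound $2\delta/7$.

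\paragraph{The probability in part (II)}
The probability cannot be taken over $M$ alone, nor conditionally on closeness. Take $\delta=1/4$, $s=1$, $d=224$ and $m=56\rho$, so that $f=4/d$. Let $x$ be a uniformly random permutation of $x^*=(d,d-1,\dots,1)$, for which $\Delta=1$. Let $z$ be $x^*$ with its fourth and fifth entries exchanged, and let the two classes be $\{z\}$ and $\{z+(3,\dots,3)\}$. At $x=x^*$ we have $\|x-\xn\|_\infty=1$ and $\mu=1/4$, so all the hypotheses hold for large $\rho$. But the two filters coincide for every $M$, and \fbfc{} disagrees with \nnc{} with probability $1/2$.

\paragraph{The binary threshold}
With $\tau_z=s$ we have $Q(A_z)=\binom bs/\binom ds$, which~\cite{sr20} approximates by $\beta^s=f$. Our proof never needs the value of $Q(A_z)$. If the $s$ positions of a row are instead drawn with replacement, then $\tau_z(f)=s$ and~\eqref{eq:exact} hold exactly, and the same proof applies.

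\section{Supplementary material from Section~\ref{sec:theory}}\label{sup:proofs}

\subsection{Proof of Lemma~\ref{lem:race}}

\begin{proof}
For $u,v\in\{0,1\}$ we have $2^{v-u}\le1+v-u/2$. Since the rows are independent,
\[
\Pr\big(N(V)\ge N(U)\big)\le\E\,2^{N(V)-N(U)}\le\big(1+Q(V)-Q(U)/2\big)^m\le e^{mQ(V)-mQ(U)/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:bin}}

\begin{proof}
If $A_x$ is empty, then $\lambda=\mu=0$ and there is nothing to prove. Otherwise a uniform row of $A_x$ consists of $s$ positions drawn without replacement from the $b$ ones of $x$. A training point $z$ is zero on a fraction $\|x-z\|_1/(2b)$ of these $b$ positions, and the row lies in $A_z$ exactly when all $s$ draws avoid those zeros.

For $\xn$ this fraction is at most $(1-\beta)/(3s)$. A union bound over the draws shows that $V=A_x\setminus C_y$ satisfies
\[
mQ(V)\le(1-\beta)\lambda/3 .
\]
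For a rival $z$, each draw avoids the zeros with probability at most $\beta$, even given that the earlier draws did. So the row lies in $A_z$ with probability at most $\beta^s=\rho/m\le\beta/n$. For $i\ne y$, a union bound over $S^i$ shows that $U=A_x\setminus C_i$ satisfies
\[
mQ(U)\ge(1-\beta)\lambda .
\]
By~\eqref{eq:score}, classes $y$ and $i$ have scores $N(V)$ and $N(U)$. Lemma~\ref{lem:race} gives $\Pr(N(V)\ge N(U))\le e^{-(1-\beta)\lambda/6}$, and summing over $i\neq y$ proves the first inequality. The second holds because $\rho\mu\le mQ(V)\le(1-\beta)\lambda/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:perm}}

\begin{proof}
For every fixed row $\theta$,
\begin{equation}\label{eq:sym}
\Pr\nolimits_x(\theta\in A_x)=f .
\end{equation}
Indeed, any row can be carried to any other by a permutation of the coordinates, which changes neither $\tau_x$ nor the law of $x$. So the left side does not depend on $\theta$, and its average over $\theta\sim Q$ is $\E_xQ(A_x)=f$.

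For each $z\in S$, fix a row $\theta_z$ maximizing $\theta^\top z$. If $\|x-z\|_\infty\le\Delta/s$, then $|\theta^\top x-\theta^\top z|\le\Delta$ for every row $\theta$, so
\[
\theta_z^\top x\ \ge\ \max_\theta\theta^\top z-\Delta\ \ge\ \max_\theta\theta^\top x-2\Delta\ \ge\ \tau_x(f/2)-2\Delta\ =\ \tau_x(f).
\]
Hence $\theta_z\in A_x$, an event of probability $f$ by~\eqref{eq:sym}. Sum over $z\in S$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\subsection{Proof of Theorem~\ref{th:dep}}

\begin{proof}
Put $C=\bigcup_{z\in T}A_z$, $V=A_x\cap C$ and $t=4Q(V)/f$. The set $C$ is fixed, so~\eqref{eq:sym} and~\eqref{eq:exact} give $\E\,t=4Q(C)\le4|T|f$.

Now fix an outcome of $(x,S)$ in $G$, and put $U=A_x\cap A_{\xn}$. Replacing $x$ by $\xn$ moves every $\theta^\top x$ by at most $\Delta$, and hence moves the threshold by at most $\Delta$. A row with $\theta^\top x\ge\tau_x(f/2)=\tau_x(f)+2\Delta$ therefore lies in $U$, so
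\begin{equation}\label{eq:half}
Q(U)\ge f/2 .
\end{equation}
Since $A_{\xn}\subseteq C_y$ and $C_i\subseteq C$ for all $i\ne y$, equation~\eqref{eq:score} shows that $D$ implies $N(V)\ge N(U)$. By Lemma~\ref{lem:race},
\[
\Pr\nolimits_M(D)\le\min\big\{1,\,e^{(t-1)\rho/4}\big\}\le e^{-\rho/4}+t .
\]
The last step is convexity for $t\in[0,1]$ and is trivial for $t>1$. Integrating over $G$ and using $\E\,t\le4|T|f$ gives the result.
\end{proof}

\end{document}
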